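# On the Cost of Search in Feature Selection: Exact Statistical-Query Thresholds and an Approximation Scheme when Irrelevant Features are Independent of the Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Exhaustive search over subsets of $r$ out of $f$ features learns from a number of examples logarithmic in $f$, but examines about $f^r$ subsets. We ask what a search of size $f^k$ can guarantee when $k$ does not grow with $r$. Our main results assume that the label and at most $r$ features are jointly independent of the remaining features. The distribution is otherwise arbitrary, and no hypothesis need fit the labels.

For every hypothesis class over a finite alphabet, we determine the answer exactly in the statistical query model, with $r$ and the tolerance fixed as $f$ grows. The best approximation ratio is $1/(1-\omega_k)$, where $\omega_k$ measures how well the class distinguishes $k$-wise independent distributions. One algorithm attains this ratio, up to any fixed additive error, with $O(f^k)$ queries. Improving on it takes $\Omega(f^{k+1})$ queries.

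For linear discriminants on real features, and for networks with a fixed number of threshold units, the algorithm runs as a wrapper around a training-error minimizer. With boosting, it reaches $1+\gamma$ times the optimal error, plus $\epsilon$, using $f^{O(1/\gamma^2)}/\epsilon^2$ calls and $r^{O(1/\gamma^2)}\,\mathrm{poly}(1/\epsilon)\log f$ examples. Statistical query lower bounds match both exponents up to constant factors. Lastly, for an additive guarantee, the independence assumption can be replaced by a bounded-degree dependency graph on the features.

## 1 Introduction

The statistical side of feature selection has long been understood. If some hypothesis on $r$ of the $f$ features predicts well, then minimizing training error over all subsets of that size does nearly as well, from a number of examples logarithmic in $f$ [Ng, 1998]. This holds for any input distribution and any target. But the search is too large to carry out, and in practice it is replaced by a heuristic. Ng observed that the heuristic's optimization error simply adds to the bound, and left open whether an efficient search can make that error small. A first question is therefore: How much accuracy must be given up when the search has size $f^k$ rather than $f^r$?

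The answer must depend on the hypothesis class, since a parity of $r$ features is invisible in any $r-1$ of them. So a second question is: Which property of a class makes its features easy to select? Some assumption on the irrelevant features is also called for. Without one, learning sparse linear discriminants to constant excess error takes $(f/r)^{\Omega(r)}$ correlational queries of constant tolerance [Gollakota et al., 2020].

Existing positive results restrict the relevant part of the problem. Winnow is efficient when there is a large margin [Littlestone, 1988]. Noise-tolerant learners for sparse discriminants assume conditions such as isotropic log-concave inputs [Shen and Zhang, 2021]. Juntas can be learned under smoothed Markov random fields [Chandrasekaran and Klivans, 2025]. When *all* features are mutually independent, polynomial regression applies [Kalai et al., 2008, Blais et al., 2010], and query complexity is described by approximation degree [Dachman-Soled et al., 2015] or by "leap" exponents [Abbe et al., 2023, Joshi et al., 2024].

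We assume instead that the irrelevant features, taken together, are independent of the relevant features and the label. The relevant features may be heavy-tailed or nearly collinear, the labels may be arbitrary, and the irrelevant features may depend on each other in any way. Under this assumption we answer both questions.

- For every class over a finite alphabet and every $k$, Theorem 1 gives the best approximation ratio attainable with $O(f^k)$ statistical queries. The number of examples is logarithmic in $f$, though exponential in $r\log r$.
- For linear discriminants and fixed-size threshold networks on real features, Theorem 2 gives an approximation scheme in the wrapper model. For each fixed ratio above 1, it makes polynomially many calls to an exact training-error minimizer, and uses a number of examples polynomial in $r$ and logarithmic in $f$. Theorem 3 gives statistical query lower bounds with exponents of the same order.

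Theorem 4 then allows dependence between relevant and irrelevant features. Its additive error bound holds for every distribution, and its search is polynomial in $f$ when the features have a bounded-degree dependency graph.

The algorithm looks for dependence *among the features*, and treats the label as just one more feature. To see why this helps, let $y$ be a fair bit, let $x_1,\dots,x_{r-1}$ be independent and uniform on $\{1,\dots,M\}$, and let $x_r=y-x_1-\dots-x_{r-1}$. A linear discriminant predicts $y$ perfectly. Yet for large $M$, any $r-1$ of these features say almost nothing about $y$, so prediction error gives a search almost no guidance. On the other hand, $x_r$ is visibly correlated with each of the others.

The closest earlier algorithm is the recursive independence test of [Nilsson et al., 2007]. It follows pairwise dependences outward from the label, and is asymptotically consistent under structural conditions on the distribution. We test groups of features against other groups, and bound what is lost by the dependences that remain undetected. Our exact threshold resembles the connection between pairwise independence and the approximability of constraint satisfaction [Austrin and Mossel, 2009]. The analysis for linear discriminants draws on work showing that bounded independence fools halfspaces [Diakonikolas et al., 2010a, 2010b, Gopalan et al., 2010], and the boosting step is that of [Feldman, 2010].

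## 2 Preliminaries

### 2.1 Feature selection

Examples $(x,y)$ are drawn i.i.d. from a distribution $P$ on $\Sigma^f\times\{0,1\}$, where $\Sigma$ is either finite or $\mathbb R$. We write $\varepsilon(h)=\Pr[h(x)\ne y]$. A hypothesis from a class $H$ may be applied to any $r$ distinct features, in any order, where $2\le r\le f$ is given. Let $\varepsilon^*$ be the infimum of the resulting errors.

We regard the label as coordinate 0 of the vector $z=(y,x_1,\dots,x_f)$, and write $z_A$ for the coordinates in a set $A$. Our assumption is the following.

**(I)** There is an unknown set $R$ of at most $r$ features such that $z_{R\cup\{0\}}$ is independent of the vector of all other features.

A *block* is a set of coordinates. Given disjoint blocks, their *shuffle* is the random vector in which each block has its original distribution but the blocks are mutually independent.

### 2.2 Two ways of counting search

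A *statistical query* of tolerance $\lambda$ specifies a function $\psi(x,y)\in[-1,1]$ and receives $\mathrm E\psi$ to within $\lambda$ [Kearns, 1998]. A query may involve all $f$ features.

In the *wrapper model* [John et al., 1994], we count calls to a learning algorithm $L$. As in [Ng, 1998], $L$ minimizes training error over its class. Our wrapper calls $L$ on data sets assembled from the training examples, each with at most $r+1$ input coordinates.

We use the wrapper model for *threshold networks*. Fix $\ell\ge1$ and a nonempty family of nonconstant gates $\Phi:\{0,1\}^\ell\to\{0,1\}$ that is closed under negation. In each input dimension, $H$ consists of the functions
$$h(x)=\Phi\big(1[w_1\cdot x>\theta_1],\dots,1[w_\ell\cdot x>\theta_\ell]\big).$$
The case $\ell=1$ is that of linear discriminants. For every $\ell$, the class contains all halfspaces, since we can make all but one unit constant. On $r+1$ inputs its VC dimension is $O(2^\ell+r\ell\log 2\ell)$.

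### 2.3 Measuring dependence

We use two distances $d$ between the distributions of random vectors. For finite alphabets, $d$ is total variation distance. For threshold networks, it is the distance
$$d_H(Z,Z')=\sup_{h\in H}|\mathrm Eh(Z)-\mathrm Eh(Z')|$$
of [Kifer et al., 2004]. Both satisfy the triangle inequality. Neither increases when the same independent vector is appended to $Z$ and $Z'$. Also, $d_H$ does not increase under affine maps.

For disjoint coordinate sets $A,B$ and an independent copy $z'$ of $z$, define
$$\mathrm{dep}(A,B)=d\big((z_A,z_B),(z_A,z'_B)\big).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Main Results

**The new algorithm**

The algorithm MERGE-FS has a look-ahead parameter $k\ge1$ and an accuracy parameter $\tau$. It requires estimates of $\mathrm{dep}(A,B)$, for $|A|+|B|\le r+1$, that are accurate to within $\tau$.

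A *candidate* is a collection of two or more disjoint current blocks, of total size at most $r+1$, in which at most $k$ blocks do not contain the label. A candidate is *linked* if, for every split of its blocks into two nonempty groups with unions $A$ and $B$, the estimate of $\mathrm{dep}(A,B)$ exceeds $2\tau$.

1. Start with the blocks $\{0\},\{1\},\dots,\{f\}$.
2. While there is a linked candidate, replace its blocks by their union.
3. Let $B_0$ be the block containing the label. Select $F=B_0\setminus\{0\}$ and fit a hypothesis on $F$.

**Lemma 1** *MERGE-FS uses at most $(r+2)(4f+2)^k$ estimates. If (I) holds and the estimates are accurate, then $R\cup\{0\}$ is a union of final blocks. Moreover, any collection of these blocks with at most $k$ members other than $B_0$ is within distance $3k\tau$ of its shuffle.*

**Proof:** During the run there are at most $2f$ blocks without the label and at most $r+1$ with it. So there are at most $(r+2)(2f+1)^k$ candidates, each with fewer than $2^k$ splits. Estimates are stored and reused.

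Initially, each block lies inside $R\cup\{0\}$ or is disjoint from it. A candidate with blocks of both kinds has a split with $\mathrm{dep}=0$, and so is not linked. Hence this property persists.

Now take $t\le k+1$ final blocks as in the statement. We show by induction that they are within $3(t-1)\tau$ of their shuffle. This is trivial for $t=1$. For $t\ge2$ they form a candidate that is not linked, so some split into $t_1$ and $t_2$ blocks has $\mathrm{dep}\le3\tau$. Make these two groups independent, and then shuffle each. The total distance is at most $3\tau+3(t_1-1)\tau+3(t_2-1)\tau=3(t-1)\tau$. $\square$

**Bound for an arbitrary hypothesis class**

Let $|\Sigma|=q\ge2$ be finite, and let $H$ be any nonempty class of functions $\Sigma^r\to\{0,1\}$. Call two distributions $\mu_0,\mu_1$ on $\Sigma^r$ a *$k$-pair* if, for some partition of the $r$ inputs into blocks,

- each block has the same distribution under $\mu_0$ and $\mu_1$, and
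- under each of $\mu_0$ and $\mu_1$, any $k$ or fewer blocks are mutually independent.

Define
$$\omega_k=\max\{\mathrm E_{\mu_1}h-\mathrm E_{\mu_0}h:\ h\in H,\ (\mu_0,\mu_1)\text{ a $k$-pair}\}.$$
The maximum exists by compactness. It is nonincreasing in $k$ and equals 0 for $k\ge r$.

**Theorem 1** *Fix $\Sigma$, $r$, $H$ and $1\le k\le r$.*

*(a) For every $\epsilon\in(0,1)$, MERGE-FS can be run with $O(f^k)$ statistical queries of tolerance $(\epsilon/qr)^{O(r)}$, where the constant in $O(f^k)$ depends only on $q$ and $r$. For every $P$ satisfying (I), it returns a classifier $\hat h$ on features in $R$, not necessarily a member of $H$, with*
$$(1-\omega_k)\,\varepsilon(\hat h)\le\varepsilon^*+\epsilon\qquad\text{and}\qquad\varepsilon(\hat h)\le\varepsilon^*+\frac{\omega_k}2+\epsilon.\tag{1}$$
*With probability $1-\delta$, all its queries can be answered from $(qr/\epsilon)^{O(r)}\log(f/\delta)$ examples.*

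*(b) There is $c=c(H,k)>0$ with the following property. For any randomized algorithm making at most $c\lambda^2f^{k+1}-1$ queries of tolerance $\lambda$, there are a distribution satisfying (I) and valid answers such that*
$$\varepsilon^*\le\frac{1-\omega_k}2,\qquad\text{yet}\qquad\varepsilon(\hat h)\ge\frac12-\lambda\quad\text{with probability at least }\tfrac12 .$$

Thus, for small fixed tolerance and a budget of $f^a$ queries with $k<a<k+1$, the optimal ratio is $1/(1-\omega_k)$ and the optimal excess error is $\omega_k/2$. These guarantees can improve only at integer exponents.

Both parts use the Hoeffding decomposition. Under a product distribution $\pi$ on blocks, any function $\varphi$ equals $\sum_T\varphi_T$, where $T$ ranges over collections of blocks and
$$\varphi_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathrm E_\pi[\varphi\mid\text{the blocks in }T'].$$
Each $\varphi_T$ depends only on the blocks in $T$, and has mean zero over any one of them.

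**Proof of (a):** Put $\eta=\epsilon/7$ and $p_0=(\eta/(q(r+1)))^{r+1}$, and take $\tau=\eta p_0/(3k4^{r+1})$.

We estimate $\mathrm{dep}(A,B)$ by querying the probability of each of the at most $q^{r+1}$ values of $z_{A\cup B}$. Tolerance $\tau q^{-O(r)}$ suffices. In Step 3 we predict, for each value of $x_F$, the label with the larger estimated probability. This has error at most $\varepsilon_F+\eta$, where $\varepsilon_F\le1/2$ is the least error of any function of $x_F$. Lemma 1 bounds the number of queries. Hoeffding's inequality and a union bound over the at most $(q(f+2))^{r+1}$ possible queries bound the number of examples.

Take a hypothesis with error $\varepsilon^*$. By (I), we can fix its inputs outside $R$ to constants without increasing its error. Call the result $h$. From now on we consider only the coordinates in $R\cup\{0\}$.

Suppose first that $B_0$ and any $k$ or fewer other blocks are exactly mutually independent. Condition on $x_F$, and let $p$ be the conditional probability that $y=1$. If $0<p<1$, then the distributions $\mu_0,\mu_1$ of the inputs of $h$, given also $y=0$ or $y=1$, form a $k$-pair. (Fixed inputs count as constant blocks.) So the conditional error of $h$ is
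$$p(1-\mathrm E_{\mu_1}h)+(1-p)\mathrm E_{\mu_0}h\ \ge\ \min(p,1-p)\,(1-\omega_k).$$
This lower bound is trivial if $p\in\{0,1\}$. Averaging over $x_F$ gives
$$(1-\omega_k)\,\varepsilon_F\le\varepsilon(h).\tag{2}$$

Next we show that the true distribution is close to one with this exact independence, by a correction in the style of [Alon et al., 2003]. Independently replace each block by uniformly random values with probability $\eta/(r+1)$. This moves the distribution by at most $\eta$, and does not increase the distances in Lemma 1. The product $\pi$ of the new block marginals gives every point mass at least $p_0$.

Let $\varphi$ be the density of the new distribution with respect to $\pi$. Let $\rho$ be the sum of $\varphi_T$ over nonempty $T$ with at most $k$ members other than $B_0$. By Lemma 1, each conditional expectation occurring in $\rho$ is within $3k\tau/p_0$ of 1. The 1's cancel in each $\varphi_T$, so $|\rho|\le4^{r+1}\cdot3k\tau/p_0=\eta$.

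It follows that $(\varphi-\rho+\eta)/(1+\eta)$ is a probability density. Its components indexed by these $T$ vanish, so it has the exact independence required for (2). It is within total variation distance $2\eta$ of $\varphi$, and hence within $3\eta$ of the true distribution. Transferring (2) back gives $(1-\omega_k)\varepsilon_F\le\varepsilon^*+6\eta$. Together with $\varepsilon_F\le1/2$ and $\varepsilon(\hat h)\le\varepsilon_F+\eta$, this proves (1). $\square$

**Proof of (b):** We use an orthogonality argument, as in [Blum et al., 1994, Joshi et al., 2024]. Take $h,\mu_0,\mu_1$ attaining $\omega_k$, with $n$ blocks, and let $\pi$ be the product of the block marginals.

Set aside $N=\lfloor f/r\rfloor$ disjoint slots of features for each block, and make leftover features constant. Under the null distribution $P_0$, the label is a fair bit, each slot has the marginal of its block, and the label and all slots are independent.

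For $i\in\{1,\dots,N\}^n$, define $P_i$ in the same way, except that slots $i_1,\dots,i_n$ are drawn jointly from $\mu_y$. Then $P_i$ satisfies (I), and $h$ applied to these slots has error $(1-\omega_k)/2$.

The density of $P_i$ with respect to $P_0$ is $\varphi(y,\cdot)=d\mu_y/d\pi$, evaluated on the chosen slots. Decomposing for each $y$, and using $k$-wise independence, gives $\varphi=1+\sum_{|T|>k}\varphi_T$. For fixed $T$, the $N^{|T|}$ placements of $\varphi_T$ are orthogonal in $L^2(P_0)$. So for any query $\psi$, the Cauchy–Schwarz and Bessel inequalities give
$$\frac1{N^n}\sum_i(\mathrm E_{P_i}\psi-\mathrm E_{P_0}\psi)^2\le2^n\sum_{|T|>k}\frac{\|\varphi_T\|_2^2}{N^{|T|}}\le\frac{2^n\|\varphi\|_2^2}{N^{k+1}}.$$
Hence the null answer to $\psi$ is invalid for at most a fraction $2^n\|\varphi\|_2^2/(\lambda^2N^{k+1})$ of the indices $i$.

Fix the algorithm's coins and run it with the null answers. Count the error indicator of its output as one more query; its null value is $1/2$. Since $N\ge f/2r$, for small enough $c$ all these answers are valid for at least half of the $i$. Averaging over the coins, there is an $i$ for which this happens with probability at least $1/2$. Use that $P_i$, and give the null answer whenever it is valid. $\square$

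For example, each leaf of a decision tree is an intersection of events on single blocks. Under $k$-wise independence, the probability of such an intersection is determined to within $2^{-\Omega(k)}$ [Even et al., 1992]. So for trees with $s$ leaves, look-ahead $k=O(\log(s/\epsilon))$ gives excess error $O(\epsilon)$ under (I), although the tree may use $s-1$ features.

**Bound for linear discriminants and threshold networks**

Theorem 1 estimates whole probability tables. This is exponentially expensive in $r$, and is not available for real features. We now show that, for threshold networks, it is enough to test for the dependence that $L$ itself can detect.

**Theorem 2** *Let $H$ be a class of threshold networks with $\ell$ units, let $L$ minimize training error over $H$, and suppose that $P$ satisfies (I). For $\gamma,\epsilon,\delta\in(0,1)$, let $k=\lceil C\ell^4/\gamma^2\rceil$. Each of the following holds with probability at least $1-\delta$.*

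*(a) Using $r^{O(k)}\log(f/\delta)$ examples and $f^{O(k)}$ calls to $L$, MERGE-FS returns $\hat h\in H$, depending only on features in $R$, with*
$$\varepsilon(\hat h)\le\varepsilon^*+\gamma.$$

*(b) Using $r^{O(k)}\epsilon^{-4}\log(f/\epsilon\delta)$ examples and $f^{O(k)}\epsilon^{-2}$ calls to $L$, boosted MERGE-FS returns a combination $\hat h$ of members of $H$, depending only on features in $R$, with*
$$\varepsilon(\hat h)\le(1+\gamma)\,\varepsilon^*+\epsilon.$$

The proof rests on the following lemma. Informally, if $H$ cannot tell any $k$ blocks from their shuffle, then it can barely tell all the blocks from their shuffle.

**Lemma 2** *Let $Z_1,\dots,Z_n$ be random vectors of any dimensions, with any joint distribution, and let $Z'$ be the shuffle of $Z=(Z_1,\dots,Z_n)$. If $d_H(Z_T,Z'_T)\le\tau$ whenever $|T|\le k$, then*
$$d_H(Z,Z')\le\frac{C\ell^2}{\sqrt k}+(Cn)^k\tau.$$

The results of [Diakonikolas et al., 2010a, Gopalan et al., 2010, Klivans et al., 2026] reach conclusions of this type from $k$-wise independence or matching moments, for restricted marginals. What matters here is that the hypothesis of Lemma 2 can be checked by calling $L$. We use the smoothing method of [Diakonikolas et al., 2010b], and an operator version of the estimates for symmetric polynomials in [Gopalan et al., 2015].

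We first need to know that halfspaces control Gaussian functions. A *bump of rank $p$* is a function $\exp(-\|Mv-c\|_2^2)$, where the matrix $M$ has at most $p$ rows.

**Lemma 3** *For any bump $\beta$ of rank $p\ge1$, $\ |\mathrm E\beta(V)-\mathrm E\beta(V')|\le C\sqrt p\;d_H(V,V')$.*

**Proof:** After an affine map, we may take $\beta(v)=e^{-\|v\|_2^2/2}$ on $\mathbb R^p$. Write this Gaussian characteristic function in polar coordinates. Then $\beta(v)=\mathrm E_\theta\,\psi(\theta\cdot v)$, where $\theta$ is uniform on the unit sphere and $\psi$ is the Fourier transform of the probability density $\pi(s)\propto|s|^{p-1}e^{-s^2/2}$ on $\mathbb R$.

This symmetrized chi density is bounded by an absolute constant. Put $w(s)=s\pi(s)$, so that $w'(s)=(p-s^2)\pi(s)$. The mean and variance of $\chi^2_p$ give $\|w\|_2^2\le Cp$ and $\|w'\|_2^2\le Cp$. By Cauchy–Schwarz and Plancherel,
$$\|\psi'\|_1\le C(\|w\|_2+\|w'\|_2)\le C\sqrt p.$$
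Finally, $\psi(\theta\cdot v)=\int\psi'(t)\,1[\theta\cdot v>t]\,dt$, and $H$ contains all halfspaces. $\square$

**Proof of Lemma 2:** By adjusting $C$, we may assume that $k$ is even and $\ell^4\le k<n$. Fix $h\in H$ and write $h(Z)=\phi(S)$. Here $S=\sum_jU_j$, each $U_j\in\mathbb R^\ell$ is an affine function of $Z_j$, and $\phi(s)=\Phi(1[s_1>0],\dots,1[s_\ell>0])$. The $U_j$ inherit the hypothesis of the lemma. Primes denote shuffled versions.

*Step 1: Scaling and centering.* Add to each $U_j$ an independent Gaussian vector with mean $(-t,\dots,-t)$ and covariance $t^4I$. This preserves the hypothesis, and $\mathrm E\phi(S)$ and $\mathrm E\phi(S')$ converge to their original values as $t\downarrow0$. So we may assume that each $U_j$ has a density.

Let $K=k/(C_1\ell^2)$, where $C_1\ge1$ is an absolute constant fixed in Step 4. Let $U''$ be an independent copy of $U'$. Multiplying coordinate $i$ of all the $U_j$ by a positive number does not change $\phi(S)$. As this number goes from 0 to $\infty$, the sum below goes continuously from 0 to $n>K$. So we can arrange that
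$$\sum_j\mathrm E\big[1-e^{-(U'_{ji}-U''_{ji})^2}\big]=K\qquad(i=1,\dots,\ell).\tag{3}$$

Write $Q(V)=\sup_t\Pr[t\le V\le t+1]$. The inequality of [Esseen, 1968] states that, for independent real $V_j$ with independent copies $\tilde V_j$,
$$Q\Big(\sum_jV_j\Big)\le C\Big(\sum_j\mathrm E\min\{(V_j-\tilde V_j)^2,1\}\Big)^{-1/2}.$$
Hence (3) gives $Q(S'_i)\le C/\sqrt K$.

For $u\in\mathbb R^\ell$, define
$$\chi(u)=e^{-\ell\|u\|_2^2},\qquad a(u)=\chi(u)\,u,\qquad b(u)=1-\chi(u).$$
The function $c\mapsto\mathrm E\chi(U_j-c)$ is smooth and positive, and vanishes at infinity. Let $c_j$ maximize it, and put $u_j=U_j-c_j$. The gradient vanishes at $c_j$, and maximality gives $\mathrm Eb(u_j)\le\mathrm Eb(U'_j-U''_j)$. Since $b(u)\le\ell\sum_i(1-e^{-u_i^2})$, we obtain
$$\mathrm Ea(u_j)=0,\qquad\sum_j\mathrm Eb(u_j)\le\ell^2K=k/C_1.\tag{4}$$

*Step 2: Smoothing.* Let $\xi\in\mathbb R^\ell$ be independent of everything else, with i.i.d. coordinates of density $\kappa(t)\propto(\sin(t/4)/t)^4$. This density has a finite first moment, and its Fourier transform is supported in $[-1,1]$. By Bernstein's inequality in $L^1$, every derivative of $\kappa$ has $L^1$ norm at most 1.

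For any $\psi\in H$ on $\mathbb R^\ell$, the function $g(s)=\mathrm E_\xi\,\psi(s+\sum_jc_j+\xi)$ therefore has all its partial derivatives, of all orders, bounded by 1. In Steps 3 and 4 we compare the expectations of $g(\sum_ju_j)$ and $g(\sum_ju'_j)$, and so prove
$$d_H(S+\xi,S'+\xi)\le\zeta:=C2^{-k}+(Cn)^k\tau.\tag{5}$$

*Step 3: A pointwise expansion.* Fix values $u_1,\dots,u_n$. Consider the Banach space of smooth complex functions on $\mathbb R^\ell$, normed by the supremum of all partial derivatives of all orders, including order zero. Then $\|g\|\le1$. Translations and first partial derivatives are commuting operators of norm at most 1.

Let $D_j$ be translation by $u_j$ minus the identity, and let $\Lambda_s=\sum_{|T|=s}\prod_{j\in T}D_j$. Then $\sum_s\Lambda_s=\prod_j(I+D_j)$ is translation by $\sum_ju_j$. Define
$$p(u_1,\dots,u_n)=\sum_{s<k}(\Lambda_sg)(0).$$
This is a sum of at most $(2n)^k$ terms of the form $\pm g(\sum_{j\in T}u_j)$ with $|T|<k$.

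To bound the remainder, put $\alpha=\|\sum_jD_j\|$ and $\nu=\sum_j\|D_j\|^2$. For an operator $X$ of norm $v$, the power series gives
$$\|(I+X)e^{-X}\|\le2+(v-1)e^v\le e^{v^2}.$$
The last inequality holds at $v=0$, and persists because $ve^v\le2ve^{v^2}$. So for complex $t$,
$$\Big\|\prod_j(I+tD_j)\Big\|\le\exp\big(|t|\alpha+|t|^2\nu\big).$$
Take any positive $W\ge\alpha+\sqrt{k\nu}$. On the circle $|t|=k/W$ the exponent is at most $k$, so Cauchy's estimate gives $\|\Lambda_s\|\le e^k(W/k)^s$.

If $W\le k/2$, sum this estimate over $s\ge k$. If $W>k/2$, sum it over $s<k$ and use $|g|\le1$. In both cases,
$$\Big|g\Big(\sum_ju_j\Big)-p\Big|\le3\,(2eW/k)^k.\tag{6}$$

We now choose $W$. Let $v_j=\sqrt\ell\,\|u_j\|_2\ge\|u_j\|_1$. Then $\|D_j\|^2\le\min(4,v_j^2)\le8b(u_j)$. Taylor's theorem gives $\|D_j-u_j\cdot\nabla\|\le v_j^2/2$, so
$$\|D_j-a(u_j)\cdot\nabla\|\le\tfrac12v_j^2e^{-v_j^2}+2b(u_j)\le3b(u_j).$$
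Put $\bar a=\|\sum_ja(u_j)\|_1$ and $\bar b=\sum_jb(u_j)$. Then $\alpha\le\bar a+3\bar b$ and $\sqrt{k\nu}\le\sqrt{8k\bar b}\le k/24+48\bar b$. We may therefore take $W=k/24+\bar a+51\bar b$.

For $\sigma\in\{\pm1\}^\ell$, let $\Psi_\sigma=\sigma\cdot a+51b$. Then $\bar a+51\bar b=\max_\sigma\sum_j\Psi_\sigma(u_j)$. Since $k$ is even and $4e\le11$, (6) yields
$$\Big|g\Big(\sum_ju_j\Big)-p\Big|\le3\cdot2^{-k}+3\Big(\frac{11}k\Big)^k\sum_\sigma\Big(\sum_j\Psi_\sigma(u_j)\Big)^k.\tag{7}$$

*Step 4: Taking expectations.* Up to sign, each term of $p$ is an average of members of $H$ applied to fewer than $k$ of the $U_j$. So the real and shuffled expectations of $p$ differ by at most $(2n)^k\tau$.

Next consider the right side of (7) under the shuffle. We have $(\sigma\cdot a)^2\le b\le1$, so $|\Psi_\sigma|\le52$ and $\Psi_\sigma^2\le Cb$. By (4), $\mathrm E\Psi_\sigma(u_j)=51\,\mathrm Eb(u_j)$. Hence there is an absolute constant $C_1\ge1$ with
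$$\mathrm Ee^{\pm44\Psi_\sigma(u_j)}\le\exp\big(C_1\mathrm Eb(u_j)\big).$$
This is the constant used in Step 1. Using independence, (4), and $t^k\le(k/44e)^k(e^{44t}+e^{-44t})$, we get
$$\mathrm E\Big(\sum_j\Psi_\sigma(u'_j)\Big)^k\le2(k/44)^k.$$
As $\ell\le k$, the right side of (7) has shuffled expectation at most $9\cdot2^{-k}$.

To transfer this bound to the real distribution, write $\Psi_\sigma(u)=51-51\chi(u)+(\sigma\cdot u)\chi(u)$. With $t=\sigma\cdot u$, we have $\chi(u)=e^{-t^2}e^{-\ell\|u^\perp\|_2^2}$, where $u^\perp$ is the component of $u$ orthogonal to $\sigma$. Also,
$$te^{-t^2}=\frac4{\sqrt\pi}\int se^{-2s^2}e^{-2(t-s)^2}\,ds,\qquad\frac4{\sqrt\pi}\int|s|e^{-2s^2}\,ds<2.$$
So $\Psi_\sigma$ is a signed mixture of bumps of rank $\ell$, with total absolute weight at most 104.

A product of $k$ such bumps is a bump of rank $k\ell$. Thus $(\sum_j\Psi_\sigma(u_j))^k$ is a signed mixture, of weight at most $(104n)^k$, of bumps of rank $k\ell$ that each involve at most $k$ of the $U_j$. By Lemma 3, its real and shuffled expectations differ by at most $C\sqrt{k\ell}\,(104n)^k\tau$. The right side of (7) therefore has real expectation at most $9\cdot2^{-k}+(Cn)^k\tau$. This proves (5).

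*Step 5: Removing the smoothing.* Since $H$ contains all halfspaces, (5) gives $Q(S_i+\xi_i)\le Q(S'_i)+2\zeta$. Also, $Q(S_i)\Pr[|\xi_i|\le1]\le3Q(S_i+\xi_i)$. Hence both $Q(S_i)$ and $Q(S'_i)$ are at most $C(K^{-1/2}+\zeta)$.

If $\phi(S)\ne\phi(S+\xi)$, then $|S_i|\le|\xi_i|$ for some $i$. This has probability at most $\sum_i(2\mathrm E|\xi_i|+1)Q(S_i)$, and likewise for $S'$. Applying (5) to $\phi$, we conclude that
$$|\mathrm E\phi(S)-\mathrm E\phi(S')|\le C\ell\,(K^{-1/2}+\zeta)\le C\ell^2/\sqrt k+(Cn)^k\tau.\qquad\square$$

**Proof of Theorem 2(a):** One call to $L$ estimates $\mathrm{dep}(A,B)$. Group the training examples into pairs $(z,z')$, and toss a fair coin for each pair. On heads, give $L$ the input $(z_A,z_B)$ with target 1. On tails, give it $(z_A,z'_B)$ with target 0.

Since $H$ is closed under negation, the infimum of the generalization error on this task is $(1-\mathrm{dep}(A,B))/2$. Our estimate is one minus twice the training error. There are at most $(2f+3)^{r+1}$ pairs $(A,B)$. By the VC bound and a union bound, all estimates are accurate with probability $1-\delta/2$ from
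$$O\big(\tau^{-2}(2^\ell+r\ell\log2\ell+r\log f+\log(1/\delta))\big)\tag{8}$$
examples.

By Lemmas 1 and 2, the blocks making up $R\cup\{0\}$ are within $d_H$-distance
$$C\ell^2/\sqrt k+3k(C(r+1))^k\tau$$
of their shuffle. With the stated $k$ and a suitable $\tau=r^{-O(k)}$, this is at most $\gamma/4$. Then (8) is $r^{O(k)}\log(f/\delta)$.

Let $h\in H$ be any hypothesis on $R$. The function $1[y=0]\,h(x)$ is a pointwise limit of members of $H$ on $(y,x_R)$. To see this, add $\pm My$ to each unit's linear form, choose the signs to force the gate to 0, and let $M\to\infty$. The same holds for $1[y=1](1-h(x))$. So the error of $h$ under the shuffle is at most $\varepsilon(h)+\gamma/2$.

Under the shuffle, $z_{B_0}$ has its true distribution and is independent of the other blocks. Some fixing of those blocks therefore gives a member of $H$ on $F$ with true error at most $\varepsilon(h)+\gamma/2$.

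By (I), the infimum of $\varepsilon(h)$ over hypotheses on $R$ is $\varepsilon^*$. A final call to $L$, on fresh examples restricted to $F$, loses at most another $\gamma/2$ with probability $1-\delta/2$. $\square$

**Proof of Theorem 2(b):** We follow [Feldman, 2010], and check that the reweighting preserves (I). In this proof, labels and hypotheses take values $\pm1$. Let $\beta=\epsilon/6$.

We maintain a function $G$ of $x_R$ with values in $[-1,1]$, initially 0. Put $\mu=\mathrm E[1-yG]$, and let $P_G$ have density $(1-yG)/\mu$ with respect to $P$. This density depends only on $z_{R\cup\{0\}}$, so $P_G$ satisfies (I) with the same $R$. Each round uses fresh examples, and makes all estimates to within $\beta$.

1. If the estimate of $\mu$ is at most $2\beta$, stop.
2. Otherwise $\mu\ge\beta$. Sample from $P_G$ by rejection, and run part (a) with accuracy $\gamma/8$ to obtain a hypothesis $u$.
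3. If the estimate of $\mathrm E[(y-G)v]$ exceeds $2\beta$ for some $v\in\{u,-\mathrm{sign}\,G\}$, replace $G$ by $G+\beta v$ clipped to $[-1,1]$. Otherwise stop.

The output is $\hat h=\mathrm{sign}\,G$. Since $u$ uses only features in $R$, so does $G$. Each update lowers $\mathrm E(y-G)^2$ by at least $\beta^2$, so there are at most $1+\beta^{-2}$ rounds. Dividing $\delta$ among the rounds gives the stated costs.

If we stop in Step 1, then $\varepsilon(\hat h)\le\mu\le3\beta$. Suppose we stop in Step 3, and let $s=1-\mathrm E|G|$. The test of $-\mathrm{sign}\,G$ gives $2\varepsilon(\hat h)\le s+3\beta$. Hence
$$\mu\le s+2\varepsilon(\hat h)\le2s+3\beta.$$
Since $(1-yG)y=y-G$, the guarantee of part (a) and the test of $u$ give $\mathrm E[(y-G)h]\le3\beta+\gamma\mu/4$ for every $h\in H$ on $r$ features. As $\mathrm E[Gh]\le1-s$, this implies
$$s\le2\varepsilon^*+3\beta+\gamma\mu/4.$$
Combining the two displays gives $(1-\gamma/2)s\le2\varepsilon^*+4\beta$, so $s\le2(1+\gamma)\varepsilon^*+8\beta$. Therefore $\varepsilon(\hat h)\le(1+\gamma)\varepsilon^*+6\beta$. $\square$

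**Lower bounds for linear discriminants**

The next theorem shows that exponents of order $1/\gamma^2$ arise for both $f$ and $r$. It adapts constructions of [Kalai et al., 2008] and [Diakonikolas et al., 2021].

**Theorem 3** *Let $H$ be the linear discriminants, let $k\ge1$, and consider a randomized algorithm using queries of tolerance $\lambda$. Suppose that either*

*(a) $r\ge k+2$, and it makes at most $c(r,k)\lambda^2f^{k+1}-1$ queries, for a suitable $c(r,k)>0$; or*

*(b) $f\ge2r^2$ and $\lambda^2\ge2r^{-k/2}$, and it makes at most $\frac14\lambda^2(f/2r)^{\sqrt r}-1$ queries.*

*Then there are a distribution satisfying (I) with $\varepsilon^*\le\frac12-\Omega(1/\sqrt k)$, and valid answers, for which $\varepsilon(\hat h)\ge\frac12-\lambda$ with probability at least $\frac12$.*

**Proof:** (a) Let $2t+1$ be the odd member of $\{k+1,k+2\}$. The uniform distributions on the two parity classes of $\{0,1\}^{2t+1}$, padded with constants, form a $k$-pair. The expectations of the majority function under them differ by $\binom{2t}t4^{-t}\ge1/(2\sqrt k)$. Apply Theorem 1(b).

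(b) By [Ganzburg, 2002] and the duality argument of [Diakonikolas et al., 2021, Section 2], there is a function $g:\mathbb R\to[-1,1]$ with two properties under the standard Gaussian distribution. It is orthogonal to all polynomials of degree below $k$, and its correlation with the sign function is $\Omega(1/\sqrt k)$.

Choose a prime $p$ with $f/2r<p\le f/r$, and index $rp$ of the features by $\{1,\dots,r\}\times\mathbb F_p$. The graphs of polynomials of degree at most $\sqrt r$ give $N\ge(f/2r)^{\sqrt r}$ sets of $r$ features, any two of which share at most $\sqrt r$ features. Let $v_i$ be their indicator vectors, scaled to unit length.

Under $P_i$, let $x$ be standard Gaussian and $\Pr[y=1\mid x]=(1+g_i(x))/2$, where $g_i(x)=g(v_i\cdot x)$. Then (I) holds and $\varepsilon^*\le\frac12-\Omega(1/\sqrt k)$. The Hermite expansion of $g$ gives $|\mathrm Eg_ig_j|\le r^{-k/2}$ for $i\ne j$.

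Let $P_0$ have an independent fair label. For a query $\psi$, we have $\mathrm E_{P_i}\psi-\mathrm E_{P_0}\psi=\mathrm E[\bar\psi g_i]$, where $\bar\psi=(\psi(\cdot,1)-\psi(\cdot,0))/2$. If this exceeds $\lambda$ in absolute value for $s$ indices, then Cauchy–Schwarz gives $s^2\lambda^2\le s+s^2r^{-k/2}$. So $s\le2/\lambda^2$. We finish as in Theorem 1(b). $\square$

Take $k$ to be a small multiple of $1/\gamma^2$. Part (a) then says that ratio $1+\gamma$ needs $f^{\Omega(1/\gamma^2)}$ queries of small constant tolerance. Part (b) says that keeping the exponent of $f$ bounded as $r$ grows needs tolerance $r^{-\Omega(1/\gamma^2)}$, which is the accuracy supplied by $r^{\Omega(1/\gamma^2)}$ examples.

**Bound without the independence assumption**

In many applications each feature is correlated with a few neighbors, relevant or not. A graph on the features is a *dependency graph* if any two disjoint feature sets with no edge between them are independent. This places no restriction on the label.

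For this setting we use a variant, KEEP-FS. It adds the union of each linked candidate to its list of blocks, but retains the parts, so blocks may overlap. When no new block can be added, it calls $L$ on the features of every block containing the label. It returns the hypothesis with the least training error.

**Theorem 4** *Let $H$, $L$ and $k$ be as in Theorem 2, and let $P$ be arbitrary. From $r^{O(k)}\log(f/\delta)$ examples, with probability at least $1-\delta$, KEEP-FS returns $\hat h\in H$ on at most $r$ features with $\varepsilon(\hat h)\le\varepsilon^*+\gamma$. If the features have a dependency graph of maximum degree $\Delta$, which need not be known, then on the same event KEEP-FS makes at most $c(r,\Delta,k)f^k$ calls to $L$.*

**Proof:** With the sample size (8), all dependence estimates are accurate, and all training errors on sets of at most $r$ features are within $\gamma/4$ of the true errors.

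Fix any set $R$ of $r$ features. Partition $R\cup\{0\}$ into as few listed blocks as possible. No candidate formed from these blocks is linked, since its union would be listed and would give a smaller partition. So the induction in Lemma 1 applies. As in Theorem 2(a), for every $h$ on $R$, the block containing the label supports a hypothesis with error at most $\varepsilon(h)+\gamma/2$. This proves the error bound.

Now suppose there is a dependency graph. Every block without the label is connected, by induction: a candidate of connected blocks whose union is disconnected has a split with $\mathrm{dep}=0$. So there are at most $f(r\Delta+1)^r$ such blocks.

To count the other blocks, fix a set $A\ni0$ with $|A|\le r+1$. Choose a maximal family $E_1,\dots,E_s$ of feature sets of size at most $r$ such that $\mathrm{dep}(A,E_i)>\tau$, and such that $A\setminus\{0\},E_1,\dots,E_s$ are pairwise disjoint and nonadjacent. These feature sets are mutually independent. Pinsker's inequality and the chain rule for mutual information give
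$$2s\tau^2\le\sum_iI(z_A;z_{E_i})\le I(z_A;z_{E_1},\dots,z_{E_s})=I(y;z_{E_1},\dots,z_{E_s}\mid z_{A\setminus\{0\}})\le\ln2.$$

Let $\Gamma(A)$ consist of the features in $A,E_1,\dots,E_s$ and their neighbors. Its size is at most $M=(\Delta+1)r(1+\tau^{-2})$. By maximality, it meets every feature set $E$ disjoint from $A$ with $|E|\le r$ and $\mathrm{dep}(A,E)>\tau$.

We claim that every listed block containing the label can be grown from $\{0\}$ one feature at a time, each taken from $\Gamma$ of the current set. Consider a linked candidate whose label block has this property. Let $A$ be the union of that block and those other blocks of the candidate that have been added so far. The union of the remaining blocks has dependence greater than $\tau$ with $A$, so one of them meets $\Gamma(A)$. Add a feature of this intersection, and then add the rest of that connected block along edges. Repeating this proves the claim.

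Hence at most $(M+1)^r$ blocks contain the label. A candidate has at most one of these and at most $k$ other blocks, which gives the bound on calls. $\square$

The table summarizes the upper bounds for linear discriminants, omitting the dependence on $\delta$. Its first row is the exhaustive-search guarantee of [Ng, 1998], up to logarithmic factors in $1/\gamma$.

| algorithm | assumption | error | calls to $L$ | examples |
|---|---|---|---|---|
| Exhaustive search | none | $\varepsilon^*+\gamma$ | $\binom fr$ | $O(\gamma^{-2}r\log f)$ |
| MERGE-FS | (I) | $\varepsilon^*+\gamma$ | $f^{O(1/\gamma^2)}$ | $r^{O(1/\gamma^2)}\log f$ |
| Boosted MERGE-FS | (I) | $(1+\gamma)\varepsilon^*+\epsilon$ | $f^{O(1/\gamma^2)}\epsilon^{-2}$ | $r^{O(1/\gamma^2)}\epsilon^{-4}\log(f/\epsilon)$ |
| KEEP-FS | degree $\Delta$ | $\varepsilon^*+\gamma$ | $c(r,\Delta,\gamma)f^{O(1/\gamma^2)}$ | $r^{O(1/\gamma^2)}\log f$ |

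## 4 Discussion and Conclusions

Under (I), the logarithmic sample complexity of feature selection survives a great reduction in search. For finite alphabets and statistical queries, the price of limiting the search to size $f^k$ is set by the single number $\omega_k$. The hard cases are those in which a hypothesis responds to dependence that no $k$ blocks reveal, even together with the label. Linear discriminants respond to such dependence by only $O(1/\sqrt k)$, whatever the distribution and however many features they use. This is why their search exponent can depend on the desired accuracy alone.

The results have several limits. The lower bounds concern statistical query algorithms, and do not cover all computation. Theorems 2 and 4 count calls to an exact training-error minimizer, whose task is itself NP-hard, although they give it only $r+1$ inputs at a time. The constants in Lemma 2 are far too large to guide a choice of $k$ in practice, and we report no experiments. We have also not tried to optimize the dependence on $\ell$.

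Two questions seem worth pursuing. For which other classes can the ratio of Theorem 1 be approached from a number of examples polynomial in $r$? And which kinds of dependence between relevant and irrelevant features, beyond bounded degree, still keep the list built by KEEP-FS short?

## References

[Abbe et al., 2023] Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *COLT*.

[Alon et al., 2003] Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost k-wise independence versus k-wise independence. *Information Processing Letters*, 88.

[Austrin and Mossel, 2009] Austrin, P. and Mossel, E. (2009). Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18.

[Blais et al., 2010] Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, 80.

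[Blum et al., 1994] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

[Chandrasekaran and Klivans, 2025] Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv:2506.00764.

[Dachman-Soled et al., 2015] Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*.

[Diakonikolas et al., 2010a] Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R., and Viola, E. (2010). Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39.

[Diakonikolas et al., 2010b] Diakonikolas, I., Kane, D., and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. In *FOCS*.

[Diakonikolas et al., 2021] Diakonikolas, I., Kane, D., Pittas, T., and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.

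[Esseen, 1968] Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9.

[Even et al., 1992] Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. (1992). Approximations of general independent distributions. In *STOC*.

[Feldman, 2010] Feldman, V. (2010). Distribution-specific agnostic boosting. In *Innovations in Computer Science*.

[Ganzburg, 2002] Ganzburg, M. (2002). Limit theorems for polynomial approximation with Hermite and Freud weights. In *Approximation Theory X*.

[Gollakota et al., 2020] Gollakota, A., Karmalkar, S., and Klivans, A. (2020). The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925.

[Gopalan et al., 2010] Gopalan, P., O'Donnell, R., Wu, Y., and Zuckerman, D. (2010). Fooling functions of halfspaces under product distributions. In *CCC*.

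[Gopalan et al., 2015] Gopalan, P., Kane, D., and Meka, R. (2015). Pseudorandomness via the discrete Fourier transform. In *FOCS*.

[John et al., 1994] John, G., Kohavi, R., and Pfleger, K. (1994). Irrelevant features and the subset selection problem. In *ICML*.

[Joshi et al., 2024] Joshi, N., Misiakiewicz, T., and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. In *NeurIPS*.

[Kalai et al., 2008] Kalai, A., Klivans, A., Mansour, Y., and Servedio, R. (2008). Agnostically learning halfspaces. *SIAM Journal on Computing*, 37.

[Kearns, 1998] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45.

[Kifer et al., 2004] Kifer, D., Ben-David, S., and Gehrke, J. (2004). Detecting change in data streams. In *VLDB*.

[Klivans et al., 2026] Klivans, A., Stavropoulos, K., and Vasilyan, A. (2026). Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

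[Littlestone, 1988] Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

[Ng, 1998] Ng, A. Y. (1998). On feature selection: Learning with exponentially many irrelevant features as training examples. In *ICML*.

[Nilsson et al., 2007] Nilsson, R., Peña, J., Björkegren, J., and Tegnér, J. (2007). Consistent feature selection for pattern recognition in polynomial time. *Journal of Machine Learning Research*, 8.

[Shen and Zhang, 2021] Shen, J. and Zhang, C. (2021). Attribute-efficient learning of halfspaces with malicious noise: Near-optimal label complexity and noise tolerance. In *ALT*.
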